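# Stationary states and the best bit error rate of convergent parallel interference cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel interference canceller (PIC) on a randomly spread synchronous CDMA channel with binary symbols, equal powers and Gaussian noise of positive variance. The decision functions are odd, nondecreasing and uniformly bounded, and may change from stage to stage. The number of users tends to infinity before the number of stages. We prove that whenever the detection dynamics converge, the limit is a scalar Gaussian channel followed by a continuous estimator. If the derivatives of the decision functions are bounded and converge locally uniformly, the limit also satisfies an explicit inequality $\Theta\le1$. Conversely, every smooth, strictly increasing stationary solution with $\Theta<1$ is attained, provided finitely many initial Onsager-corrected stages are allowed. This determines the best bit error rate of these convergent cancellers at every load and all but countably many noise levels. Apart from the boundary case $\Theta=1$, it also decides when they can match belief propagation.

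## I. Introduction

In a code-division multiple-access (CDMA) system, a base station must separate many users who transmit in the same band. The parallel interference canceller (PIC) [1] is one of the simplest multiuser detectors. At each stage it subtracts the interference estimated at the previous stage, and passes the remainder through a decision function.

Tanaka evaluated the optimal detector by the replica method [2]. Kabashima's belief propagation (BP) detector [3] corrects the PIC by an Onsager term, and is optimal among first-order methods [4,5]. The uncorrected PIC is harder to analyze. Tanaka and Okada treated its local field as Gaussian, by density evolution (DE) [6]. Mimura and Okada removed this assumption by generating functional analysis (GFA) [7], and later treated soft decisions and discussed stationary estimates [8]. They reported that DE is useful only when the dynamics converge, and that oscillation appears above a critical load. Equations of the GFA type are now rigorous for a fixed number of stages [9,10].

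These equations contain a memory kernel that grows with every stage, and they do not directly show where the dynamics can end. Convergence is understood for the linear PIC, whose critical load is $(\sqrt2-1)^2$ [11]. For analog networks updated in parallel, a sufficient eigenvalue condition is known [12]. Neither result says how good the limit of a nonlinear PIC can be when its decision functions are chosen freely.

In this paper we answer this question in the large-system limit, for odd, monotone, uniformly bounded decision functions and positive noise.

1. Every convergent PIC ends in a scalar Gaussian channel, with no memory of its transient (Theorem 1). No contraction or smoothness is assumed.
2. For regular schedules, whose derivatives are bounded and converge, the limit satisfies an explicit inequality $\Theta\le1$ (Theorem 2).
3. Smooth, strictly increasing stationary solutions with $\Theta<1$ are attained, if finitely many initial Onsager-corrected stages are allowed (Theorem 3).
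4. These bounds give the best bit error rate of convergent regular schedules for all but countably many noise levels (Theorem 4).

The form of the limit in Theorem 1 is the one postulated in the self-consistent signal-to-noise analysis of Shiino and Fukai [13]. We prove that no other limit can occur. Theorem 4 is similar in spirit to the barrier for convex penalties in [14], but its constraint comes from the dynamics. The main tool is that the signs of the memory kernel alternate exactly, which makes the effective process monotone.

## II. System model

The received signal is $y=Sb+\sigma n$. Here $b\in\{\pm1\}^K$, the $N\times K$ matrix $S$ has independent unbiased entries $\pm N^{-1/2}$, $n$ is standard normal, and $\sigma>0$. We let $K,N\to\infty$ with $K/N\to\beta\in(0,\infty)$. With $h=S^{\mathsf T}y$ and $W=S^{\mathsf T}S$, the PIC is

$$
\hat b(-1)=0,\qquad u(t)=h-(W-I)\hat b(t),\qquad \hat b(t+1)=f_t(u(t)). \tag{1}
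$$

A *schedule* is a deterministic sequence of odd nondecreasing functions $f_t\not\equiv0$ with $\sup_t\|f_t\|_\infty<\infty$. It is *regular* if, from some stage on, the $f_t$ are $C^1$ and their derivatives are uniformly bounded and converge locally uniformly.

By symmetry we take $b=(1,\dots,1)$. The bit error rate $P_b(t)$ is the limiting fraction of users with $u_k(t)<0$. The dynamics *converge* if

$$
\lim_{s,t\to\infty}\ \lim_{K\to\infty}K^{-1}\|\hat b(t)-\hat b(s)\|^2=0 .
$$

We also allow a finite *preamble* of stages $t<t_0$; the plain PIC has $t_0=-1$. In the preamble $f_t$ is Lipschitz and is applied to the Onsager-corrected field

$$
Y(-1)=h,\qquad Y(t)=u(t)+m_t\,[Y(t-1)-\hat b(t-1)].
$$

With $Z$ standard normal and $\tau_{-1}^2=\sigma^2+\beta$, the constants are

$$
m_{t+1}=\beta Ef_t'(1+\tau_tZ),\qquad \tau_{t+1}^2=\sigma^2+\beta E[1-f_t(1+\tau_tZ)]^2 .
$$

We next fix notation for the scalar channel $Y=1+\tau Z$. Put

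$$
\nu=\tau^{-2},\qquad \eta_\tau(y)=\tanh \nu y,\qquad \operatorname{mmse}(\tau)=E[1-\eta_\tau(Y)]^2 .
$$

Then $E\eta_\tau'=\nu\operatorname{mmse}(\tau)$. The identity $E\operatorname{sech}^k(\nu Y)=e^{-\nu/2}E\operatorname{sech}^{k-1}(\sqrt\nu Z)$ gives

$$
\frac{e^{-\nu/2}}{\sqrt{1+\nu}}\le\operatorname{mmse}(\tau)\le e^{-\nu/2}\min\Big\{1,\sqrt{\frac{\pi}{2\nu}}\Big\},\qquad
E\eta_\tau'^2\le\sqrt{\frac\pi8}\,\nu^{3/2}e^{-\nu/2}. \tag{2}
$$

BP is the choice $f_t=\eta_{\tau_t}$ with the correction kept at all stages. For this choice $\tau_t$ decreases to the largest solution $\tau_{\rm BP}$ of $\tau^2=\sigma^2+\beta\operatorname{mmse}(\tau)$. The limiting error rate is $Q(1/\tau_{\rm BP})$, where $Q$ is the normal tail. It equals Tanaka's optimal value when the solution is unique.

A *stationary pair* $(\tau,\eta)$ consists of $\tau\ge\tau_{\rm BP}$ and a bounded, odd, nondecreasing, absolutely continuous function $\eta$ with

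$$
\tau^2=\sigma^2+\beta E[1-\eta(Y)]^2 . \tag{3}
$$

Put $m=\beta E\eta'(Y)$. Define $\Theta(\tau,\eta)=\inf_{\kappa>0}\Theta_\kappa$, where

$$
\Theta_\kappa=2m+\frac{2m^2}{\kappa(1-m)}+\Big(\kappa+\frac{1+m}{1-m}\Big)\,\beta E\frac{\eta'(Y)^2}{1-\kappa\eta'(Y)} . \tag{4}
$$

We set $\Theta_\kappa=\infty$ unless $m<1$ and $\kappa\eta'<1$ almost everywhere. The definition does not require (3). It implies

$$
\Theta\ge2m+\beta E\eta'^2,\qquad \Theta(\tau,\theta\eta)\le\theta\,\Theta(\tau,\eta)\quad(0<\theta\le1).
$$

A stationary pair is *strict* if $\eta\in C^1$, $\eta'>0$ and $\Theta<1$.

## III. Generating functional analysis

### A. Effective process

We place all stages in one Hilbert space, in the spirit of the Gaussian tree space of [15]. Let $\mathcal H$ be the $L^2$ space of a sequence of independent standard normal variables. Let $\mathcal R=\mathbb R\oplus\mathcal H$, with projection $\Pi:\mathcal R\to\mathcal H$. Fix a linear isometry $\xi$ from $\mathcal R$ onto the closed span of the sequence. The variables $\xi q$ are then jointly normal with covariances $\langle q,q'\rangle$.

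Define continuous affine maps on $\mathcal H$ by

$$
r(x)=(\sigma,\sqrt\beta(1-x)),\qquad p(x)=r(x)-\beta\xi^*x,\qquad u(x)=x+\xi p(x)+\beta^{-1/2}\Pi p(x). \tag{5}
$$

Write $r_t,p_t,u_t$ for their values at $x_t$, and put $Y_t=1+\xi r_t$. The *effective process* starts from $x_{-1}=0$. It has $x_{t+1}=f_t(Y_t)$ for $t<t_0$, and $x_{t+1}=f_t(u_t)$ for $t\ge t_0$.

**Lemma 1.** The vectors $r_t$ are linearly independent, and $x_t$ is an odd function of $(Y_s)_{s<t}$. There are coefficients $A(t,s)$, with $A(t,t)=1$, such that

$$
p_t=\sum_{s\le t}A(t,s)r_s,\qquad u_t=\sum_{s\le t}A(t,s)Y_s-\sum_{s<t}A(t,s)x_s . \tag{6}
$$

Moreover, $\|r_t\|\ge\tau_{\rm BP}$.

*Proof.* We use induction. If $x_t$ depends only on $(Y_s)_{s<t}$, then $\xi^*x_t$ lies in the span of $(r_s)_{s<t}$. This gives (6) and the assertion about $x_{t+1}$.

Suppose $1,x_0,\dots,x_t$ are linearly independent. Then so are $r_{-1},\dots,r_t$, and $Y_t$ has a nondegenerate normal law given the earlier $Y_s$. Hence $x_{t+1}$ is not a function of those earlier variables, and independence persists.

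The last assertion is the bound of [4,5]. Let $\delta_t$ be the distance from $0$ to the affine hull of $r_{-1},\dots,r_t$. For an unbiased sign $b$, observing $(bY_s)_{s\le t}$ is equivalent to observing $b$ in Gaussian noise of variance $\delta_t^2$. Every affine combination of $x_{-1},\dots,x_{t+1}$ is an odd function of $(Y_s)_{s\le t}$, and so defines an estimator of $b$. Thus $\delta_{t+1}^2\ge\sigma^2+\beta\operatorname{mmse}(\delta_t)$. Since $\delta_{-1}^2=\sigma^2+\beta$, all $\delta_t$ are at least $\tau_{\rm BP}$. ∎

Define the response function by $\xi^*x_t=\sum_{s<t}G(t,s)p_s$. Then $A=(1+\beta G)^{-1}$. Equation (6) is the effective process of [7], with signal term $\sum_sA(t,s)$, noise $\xi p_t$ and Onsager reaction matrix $1-A$.

Appendix A shows that, for any fixed number of stages, the empirical law of $(\hat b_k(t),u_k(t))_t$ converges to the law of $(x_t,u_t)_t$. The dynamics therefore converge exactly when $x_t$ converges in $\mathcal H$.

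### B. Signs of the response

For $z\in\mathcal R$, the *shift by $z$* replaces each $\xi q$ by $\xi q+\langle q,z\rangle$. It preserves null sets, by the Cameron–Martin theorem. A *test function* $w$ is a bounded smooth function of finitely many $\xi q$, with bounded derivatives. For $F\in\mathcal H$, put

$$
\partial_zF[w]=E[F\,(w\,\xi z-\partial_zw)] .
$$

This is the weak derivative of $F$ along the shift. It is linear in $z$ and continuous in $F$, and $\partial_zF[1]=\langle\xi^*F,z\rangle$. It is nonnegative if $w\ge0$ and $F$ is nondecreasing along $z$.

Let $d_t=r_t$ for $t<t_0$ and $d_t=p_t$ for $t\ge t_0$. These vectors are linearly independent, and the argument of $f_t$ is $\xi d_t$ plus a bounded variable. Put $\tilde x_t=(-1)^tx_t$. On $r_t,p_t,d_t,u_t,Y_t$, a tilde denotes multiplication by $(-1)^{t+1}$.

**Lemma 2.** We have $(-1)^{t-s}A(t,s)\ge0$, so that

$$
\tilde p_t=\tilde r_t+\beta\xi^*\tilde x_t=\sum_{s\le t}|A(t,s)|\tilde r_s,\qquad
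\tilde u_t=\sum_{s\le t}|A(t,s)|\tilde Y_s+\sum_{s<t}|A(t,s)|\tilde x_s . \tag{7}
$$

The variable $\tilde x_t$ is a nondecreasing function of $(\tilde Y_s)_{s<t}$, and also of $(\xi\tilde d_s)_{s<t}$.

*Proof.* Suppose that $\tilde x_{-1},\dots,\tilde x_t$ are monotone in both senses. Fix $s<t$, and choose $z$ with $\langle\tilde r_{s'},z\rangle=\delta_{ss'}$ for $s'\le t$. Then

$$
(-1)^{t-s}A(t,s)=\langle\tilde p_t-\tilde r_t,z\rangle=\beta\,\partial_z\tilde x_t[1]\ge0 .
$$

This proves (7) at stage $t$. Since $f_t$ is odd, $\tilde x_{t+1}$ equals $f_t(\tilde Y_t)$ or $f_t(\tilde u_t)$. Both monotonicity statements follow at stage $t+1$. ∎

We will use two consequences. First, if $\langle\tilde r_s,z\rangle\ge0$ for all $s\le T$, then $\langle\tilde d_s,z\rangle\ge\langle\tilde r_s,z\rangle$ for those $s$.

Second, suppose $\langle\tilde d_s,z\rangle\ge|\langle d_s,q\rangle|$ for all $s<t$, and let $|w|\le\bar w$. Then

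$$
|\partial_qx_t[w]|\le\partial_z\tilde x_t[\bar w]. \tag{8}
$$

Indeed, the four quantities $\partial_{z\pm q}\tilde x_t[\bar w\pm w]$ are nonnegative, and we add them in pairs.

### C. Stationary state

Assume that $x_t\to x_\infty$, and denote the other limits by $r_\infty,p_\infty,u_\infty$. By Helly's theorem, a subsequence of $(f_t)$ converges pointwise to a bounded odd nondecreasing function $f$. Passing to an almost surely convergent subsequence gives

$$
f(u_\infty-)\le x_\infty\le f(u_\infty+). \tag{9}
$$

If $x_\infty=0$, Theorems 1 and 2 below hold with $\eta=0$ and $\tau^2=\sigma^2+\beta$. We therefore assume $x_\infty\ne0$.

For a probability vector $\mu$ on $\{-1,\dots,T\}$, write $\tilde r_\mu=\sum_t\mu_t\tilde r_t$. Let $\lambda^T$ minimize $\|\tilde r_\mu\|$, and let $\epsilon_T>0$ be the minimum. The unit vector $z_T=\tilde r_{\lambda^T}/\epsilon_T$ satisfies

$$
\langle\tilde r_t,z_T\rangle\ge\epsilon_T\qquad(t\le T).
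$$

We have $\epsilon_T\le\|r_T-r_{T-1}\|/2\to0$. Also $\langle r_\infty,z_T\rangle\to0$, because $\langle r_T,z_T\rangle$ and $\langle r_{T-1},z_T\rangle$ have opposite signs.

The variable $\sum_t\mu_t\tilde x_t$ differs from $\beta^{-1/2}\Pi\tilde r_\mu$ by a constant. Therefore

$$
\sum_t\mu_t\,\partial_z\tilde x_t[w]\le\beta^{-1/2}\|\tilde r_\mu\|\,\|w\,\xi z-\partial_zw\| . \tag{10}
$$

Take $w=1$ and $z=z_T$, and put $\Lambda_t=\sum_{s<t}|A(t,s)|$. By (7),

$$
\sum_t\mu_t\Lambda_t\le\sqrt\beta\,\|\tilde r_\mu\|/\epsilon_T . \tag{11}
$$

The next lemma shows that nearly minimizing weights escape to late stages.

**Lemma 3.** If $\|\tilde r_{\mu^T}\|=O(\epsilon_T)$ along a sequence $T\to\infty$, then $\mu^T_t\to0$ along it for every $t$.

*Proof.* We begin with an observation. Let $(a_t)$ be summable. If $z$ is orthogonal to no $d_t$, shift $\sum_ta_tx_t$ by $nz$ and let $n\to\infty$. By dominated convergence, the result tends to

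$$
L(z)=\sum_{t\ge-1}a_{t+1}f_t(\infty)\operatorname{sgn}\langle d_t,z\rangle .
$$

By Baire's theorem, the hyperplane $d_t^\perp$ has a point on no other $d_s^\perp$. The point can also avoid any one further hyperplane. Across $d_t^\perp$ at that point, $L$ jumps by $2a_{t+1}f_t(\infty)$, and $f_t(\infty)>0$. In particular,

$$
\sum_t|a_t|<\infty\ \text{ and }\ \sum_ta_tr_t=0\quad\Longrightarrow\quad a=0 . \tag{12}
$$

Here the jumps give $a_t=0$ for $t\ge0$, and the first component of $\mathcal R$ gives $a_{-1}=0$.

Now suppose that $\mu^T_t\to\mu_t$ for all $t$ along a subsequence, with $\mu\ne0$. Put $a_t=(-1)^{t+1}\mu_t$ and $c=\sum_ta_t$. The two components of $\tilde r_{\mu^T}\to0$ give

$$
\sum_t(-1)^{t+1}\mu^T_t(x_t-x_\infty)\to0 .
$$

Since $x_t\to x_\infty$, it follows that $\sum_ta_tx_t=cx_\infty$. By (12), $c\ne0$. Hence

$$
cp_\infty=\sum_ta_tp_t=\sum_sa_s'r_s,\qquad a_s'=(-1)^{s+1}\sum_t\mu_t|A(t,s)| .
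$$

The sequence $a'$ is nonzero, and it is summable by (11) and Fatou's lemma. Thus $p_\infty\ne0$ by (12). By (5), $u_\infty$ is $\xi p_\infty$ plus a bounded variable.

Now (9) gives $L(z)=cf(\infty)\operatorname{sgn}\langle p_\infty,z\rangle$ whenever $\langle p_\infty,z\rangle\ne0$. Comparing jumps, we see that $a_{t+1}\ne0$ forces $d_t$ to be parallel to $p_\infty$. This can happen for at most one $t$. If it happens, then $cp_\infty=a_{-1}p_{-1}+a_{t+1}p_{t+1}$. That vector lies outside the span of $r_{-1},\dots,r_t$, while $d_t$ lies inside it.

So only $a_{-1}$ is nonzero. This gives $x_\infty=0$, a contradiction. ∎

**Lemma 4.** If $\alpha_s\ge0$ and $\alpha_s\to0$, there are vectors $z_T'$ with $\langle\tilde r_s,z_T'\rangle\ge\alpha_s$ for all $s\le T$, and $\epsilon_T\|z_T'\|\to0$.

*Proof.* By the minimax theorem, the least possible norm is $\max_\mu\sum_s\mu_s\alpha_s/\|\tilde r_\mu\|$. Suppose it is at least $c/\epsilon_T$ along a subsequence, with $c>0$. The maximizers then satisfy $\|\tilde r_\mu\|=O(\epsilon_T)$ and $\sum_s\mu_s\alpha_s\ge c$. This contradicts Lemma 3. ∎

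We identify the limit in three steps. By Lemma 3, $\sum_t\lambda_t^Tx_t\to x_\infty$.

*Step 1: only one Gaussian variable survives.* Let $q\perp p_\infty$. Then $\alpha_s=|\langle d_s,q\rangle|$ tends to zero. Take $z_T'$ from Lemma 4. By (8) and (10),

$$
|\partial_qx_\infty[w]|\le\limsup_T\beta^{-1/2}\|w\|_\infty\,\epsilon_T\|z_T'\|=0 .
$$

The Hermite expansion of $x_\infty$ therefore involves only $\xi p_\infty$, and $\xi^*x_\infty$ is a multiple of $p_\infty$. Since $r_\infty=p_\infty+\beta\xi^*x_\infty\ne0$, we have $p_\infty=(1-m)r_\infty$ for some $m\ne1$.

Put $\tau=\|r_\infty\|$ and $Y=1+\xi r_\infty$. Then $x_\infty=\eta(Y)$ for a bounded function $\eta$. Equation (3) holds, and $\tau\ge\tau_{\rm BP}$. From (5),

$$
u_\infty=(1-m)Y+m\,\eta(Y). \tag{13}
$$

*Step 2: the estimator has a square-integrable derivative.* Put $q=r_\infty/[(1-m)\tau^2]$ and $\varrho=|m/(1-m)|$. Then

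$$
\langle d_t,q\rangle\to1,\qquad \beta|\langle\xi^*x_t,q\rangle|\to\varrho .
$$

Call $c\ge0$ *good* if there are vectors $z=(z_T+o(1))/\epsilon_T$ such that

$$
\langle\tilde r_s,z\rangle\ge1,\qquad\langle\tilde d_s,z\rangle\ge c|\langle d_s,q\rangle|\qquad(s\le T).
$$

Zero is good. If $c$ is good, (7) and (8) give

$$
\langle\tilde d_t,z\rangle\ge1+c\beta|\langle\xi^*x_t,q\rangle|\qquad(t_0\le t\le T).
$$

The shortfall from $(1+\varrho c)|\langle d_t,q\rangle|$ is thus bounded by a null sequence that does not depend on $T$. Adding a vector from Lemma 4 shows that $1+\varrho c$ is good. Hence every partial sum of $\sum_j\varrho^j$ is good.

Let $c$ be good, let $w$ be a test function of $Y$, and put $\bar w=(w^2+\delta)^{1/2}$ with $\delta>0$. Since $\langle r_\infty,z_T\rangle\to0$, we have $\epsilon_T\|\bar w\,\xi z-\partial_z\bar w\|\to\|\bar w\|$. Apply (8) and (10) with $\mu=\lambda^T$, and then let $\delta\to0$. We obtain

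$$
c\,|\partial_qx_\infty[w]|\le\beta^{-1/2}\|w\| .
$$

The shift by $q$ moves $Y$ by $1/(1-m)$. So $\eta$ is absolutely continuous, and $c\sqrt{\beta E\eta'^2}\le|1-m|$. Gaussian integration by parts gives $m=\beta E\eta'$.

If $\varrho\ge1$, then $c$ can be arbitrarily large. This forces $\eta'=0$ and hence $m=0$, which is inconsistent. Therefore $\varrho<1$, that is, $m<1/2$. Letting $c\uparrow1/(1-\varrho)$ gives

$$
\sqrt{\beta E\eta'^2}\le1-m-|m| .
$$

*Step 3: the estimator is odd and monotone.* Fill in the jumps of the graph of $f$, and parametrize it as $(\mathsf u(\zeta),\mathsf x(\zeta))$ with $\zeta=\mathsf u+\mathsf x$. Both functions are odd, continuous and nondecreasing. Put $\zeta(y)=(1-m)y+(1+m)\eta(y)$. By (9), (13) and continuity,

$$
\eta(y)=\mathsf x(\zeta(y)),\qquad(1-m)y=\mathsf u(\zeta(y))-m\,\mathsf x(\zeta(y)).
$$

Thus $\zeta(\cdot)$ is continuous and injective, and tends to $\pm\infty$ at $\pm\infty$. It is an increasing bijection with an odd inverse. Hence $\eta$ is odd and nondecreasing, and $m\ge0$.

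The right side of (13) is now odd and strictly increasing in $Y$. It follows that $f$ has no jumps and is determined by $\eta$, and that $u_\infty$ has the sign of $Y$. We have proved the following.

**Theorem 1.** *Suppose that the dynamics converge, for any schedule, with or without a preamble. Then there are a stationary pair $(\tau,\eta)$ and $Y\sim N(1,\tau^2)$ such that $x_\infty=\eta(Y)$, equation (13) holds, and $P_b(t)\to Q(1/\tau)$. The pair satisfies*

$$
2m+\sqrt{\beta E\eta'(Y)^2}\le1 . \tag{14}
$$

*The functions $f_t$ converge pointwise to the continuous function $f$ defined by*

$$
f\big((1-m)y+m\eta(y)\big)=\eta(y). \tag{15}
$$

### D. Stability condition

Assume also that the schedule is regular, and put $D=f'(u_\infty)$. Differentiating (15) gives $D=\eta'/(1-m+m\eta')$.

For late $s<t$, let $R(t,s)=\partial\tilde x_t/\partial\tilde Y_s\ge0$. By (7), $|A(t,s)|=\beta ER(t,s)$, and

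$$
R(t+1,s)=f_t'(u_t)\Big[|A(t,s)|+\sum_{s<s'<t}|A(t,s')|R(s',s)\Big].
$$

Use induction on the lag $j$, together with bounded convergence. We obtain $R(t,t-j)\to R_j$ in probability and $|A(t,t-j)|\to A_j$. Here $A_0=1$, $A_j=\beta ER_j$ for $j\ge1$, and

$$
R_{j+1}=D\Big[A_j+\sum_{i=1}^{j-1}A_iR_{j-i}\Big].
$$

Put $\rho=\sum_{j\ge1}R_j$ and $\gamma=\beta E\rho$. Inequality (11) and Lemma 3 show that

$$
\gamma\le\liminf_t\Lambda_t\le\sqrt\beta .
$$

So $\rho$ is finite, and summing the recursion gives $\rho=D(1+\gamma+\gamma\rho)$. Consequently $\gamma D<1$ almost surely, $\gamma>0$, and

$$
\beta E\frac{D}{1-\gamma D}=\frac\gamma{1+\gamma}. \tag{16}
$$

We claim that $\gamma>m$. Suppose not, and put $X=D/(1-mD)=\eta'/(1-m)$. Then $\beta EX=m/(1-m)$, and $\beta EX^2\le(1-m)^{-2}$ by (14). Also $D/(1-\gamma D)=X/[1+(m-\gamma)X]$. By (16) and the Cauchy–Schwarz inequality,

$$
1+\frac1\gamma\le\frac{EX+(m-\gamma)EX^2}{\beta(EX)^2}\le-1+\frac2m-\frac\gamma{m^2}\le-1+\frac1\gamma ,
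$$

which is impossible.

We may therefore write $\gamma=m+(1-m)\kappa$ with $\kappa>0$. Under this substitution, $\gamma D<1$ is equivalent to $\kappa\eta'<1$. Direct calculation then gives

$$
(1+\gamma)\,\beta E\frac D{1-\gamma D}-\gamma=\kappa(\Theta_\kappa-1). \tag{17}
$$

Thus (16) says that $\Theta_\kappa=1$.

**Theorem 2.** *If a regular schedule gives convergent dynamics, with or without a preamble, then its stationary pair satisfies $\Theta\le1$.*

### E. Attainable states

Let $(\tau,\eta)$ be a strict pair. By (3), the map $x\mapsto\eta(1+\xi r(x))$ preserves the complete metric space $\{x:\|r(x)\|=\tau\}$. Expansion in Hermite polynomials shows that its Lipschitz constant there is at most $\sqrt{\beta E\eta'^2}<1$. This is the contraction familiar from [16].

Let $x_*$ be the fixed point. Since $\beta\xi^*x_*=m\,r(x_*)$, it satisfies $x_*=f(u(x_*))$, with $f$ given by (15).

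Suppose that $\|r(x)\|\to\tau$ and that $\eta^\sharp\to\eta$ uniformly. Rescaling $1-x$ onto the sphere gives

$$
\|\eta^\sharp(1+\xi r(x))-x_*\|\le\sqrt{\beta E\eta'^2}\,\|x-x_*\|+o(1). \tag{18}
$$

In particular, $x_*$ depends continuously on the pair. Here pairs are compared through $\tau$ and the uniform norms of $\eta$ and $\eta'$. The following lemma is proved in Appendix B.

**Lemma 5.** Each strict pair has a neighbourhood and a radius $\delta>0$ with the following property. From any $x$ with $\|x-x_*\|<\delta$, a regular schedule of PIC stages drives the state to the fixed point of any prescribed strict pair in that neighbourhood.

A preamble can approach $x_*$ as closely as we wish. If $\tau=\tau_{\rm BP}$, then (3) forces $\eta=\eta_\tau$, and BP converges to $x_*$ by (18). If $\tau>\tau_{\rm BP}$, run BP until $\tau_{t+1}\le\tau$. Multiply the last decision function by a constant so that $\tau_{t+1}=\tau$, and then iterate $\eta$ on the corrected field. In both cases Lemma 5 completes the schedule.

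The preamble can be omitted if the pair is *connected to zero*. By this we mean that it ends a continuous family of strict pairs $(\tau_a,\eta_a)$, $0<a\le1$, with $\sup\eta_a'\to0$ as $a\to0$.

To see this, consider the set of $a$ whose fixed point is a limit of states reachable by the plain PIC. For small $a$, the map $x\mapsto f_a(u(x))$ is a contraction on $\mathcal H$, so the set is nonempty. By Lemma 5 it is open and closed. It therefore contains $a=1$.

**Theorem 3.** *Every strict pair is the limit of a convergent regular schedule with a finite preamble. If the pair is connected to zero, no preamble is needed.*

## IV. Results and discussion

Define

$$
\tau_{\rm PIC}=\inf\{\tau:(\tau,\eta)\text{ is a stationary pair with }\Theta\le1\},\qquad
\Theta_{\rm BP}=\Theta(\tau_{\rm BP},\eta_{\tau_{\rm BP}}).
$$

Both quantities involve only the scalar channel.

**Theorem 4.** *Fix $\beta>0$. In (a)–(c), a finite preamble is allowed.*

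*(a) The limiting error rate of every convergent regular schedule is at least $Q(1/\tau_{\rm PIC})$. For all but countably many $\sigma$, this is the infimum over such schedules.*

*(b) If $\Theta_{\rm BP}<1$, a convergent regular schedule attains the BP error rate. If $\Theta_{\rm BP}>1$, then $\tau_{\rm PIC}>\tau_{\rm BP}$.*

*(c) Suppose that the multiuser efficiency of BP satisfies*

$$
\frac{\sigma^2}{\tau_{\rm BP}^2}<\frac{1+\sqrt\beta}{1+2\sqrt\beta}.
$$

*Then the limiting error rates of all convergent schedules, regular or not, are bounded away from the BP error rate.*

*(d) If $\beta\le1/6$, then for every $\sigma>0$ a convergent regular schedule attains the BP error rate without a preamble.*

*Proof.* (a) The lower bound follows from Theorems 1 and 2. Let $\bar\tau(\sigma)$ be the infimum of $\tau$ over strict pairs. By Theorem 3, error rates arbitrarily close to $Q(1/\bar\tau)$ are attained. Small multiples of $\tanh$ show that $\bar\tau^2\le\sigma^2+\beta$.

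Let $\sigma<\sigma'$. Take a stationary pair at noise $\sigma'$ with $\Theta\le1$ and $\tau^2<\sigma^2+\beta$. Shrink $\eta$ slightly, and convolve it with a narrow Gaussian. The new function is smooth, has positive derivative and $\Theta<1$, and satisfies $\sigma^2+\beta E(1-\eta)^2<\tau^2$. Shrink it further until equality holds. Since $\tau_{\rm BP}$ increases with the noise, we obtain a strict pair at noise $\sigma$. Therefore

$$
\tau_{\rm PIC}(\sigma)\le\bar\tau(\sigma)\le\tau_{\rm PIC}(\sigma').
$$

So $\tau_{\rm PIC}$ is monotone, and it equals $\bar\tau$ wherever it is continuous.

(b) The first assertion is Theorem 3. For the second, let stationary pairs $(\tau_n,\eta_n)$ satisfy $\tau_n\to\tau_{\rm BP}$. By (3),

$$
E(\eta_n-\eta_{\tau_n})^2=(\tau_n^2-\sigma^2)/\beta-\operatorname{mmse}(\tau_n)\to0 .
$$

Hence $\eta_n\to\eta_{\tau_{\rm BP}}$ locally in $L^2$, and

$$
m_n=\beta E[Z\eta_n]/\tau_n\to m_{\rm BP}=1-\sigma^2/\tau_{\rm BP}^2>0 .
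$$

Suppose that these pairs have $\Theta\le1$. Choose $\kappa_n$ with $\Theta_{\kappa_n}\le1+1/n$. Then $m_n^2\le\kappa_n\le\beta/m_n$, so a subsequence of $\kappa_n$ has a positive finite limit. The derivatives $\eta_n'$ are bounded and converge weakly. The integrand in (4) is convex in $\eta'$, so lower semicontinuity gives $\Theta_{\rm BP}\le1$.

(c) Since $\beta E\eta'^2\ge m^2/\beta$, inequality (14) gives $m\le\sqrt\beta/(1+2\sqrt\beta)$. The hypothesis says that $m_{\rm BP}$ exceeds this bound. But $\tau_n\to\tau_{\rm BP}$ would imply $m_n\to m_{\rm BP}$, as in (b).

(d) For $\eta=\eta_\tau$ and any $\tau$, (2) gives $m\le0.123$, $\nu m\le0.243$ and $\beta E\eta'^2\le0.122$. With $\kappa=1/(2\nu)$,

$$
\Theta_\kappa\le3m+\frac{4\nu m^2}{1-m}+\frac{1+m}{1-m}\,2\beta E\eta'^2<0.82 .
$$

For $\tau_{\rm BP}^2\le\tau^2<\sigma^2+\beta$, there is a unique $\theta\in(0,1]$ for which $\theta\eta_\tau$ satisfies (3). It is continuous in $\tau$, and tends to zero as $\tau^2\uparrow\sigma^2+\beta$. These strict pairs connect the BP pair to zero. ∎

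Part (c) applies at every load whenever BP loses at least 3 dB against a single user. At $\beta=1$, (2) shows that it also applies whenever $1\le\tau_{\rm BP}^{-2}\le3$. In these regimes a convergent PIC cannot retain the BP performance, even if it is started by any finite number of BP stages.

The condition $\Theta\le1$ is the nonlinear counterpart of the classical threshold. If $D$ is formally taken to be constant, (17) reduces it to $D(\beta+2\sqrt\beta)\le1$. For $D=1$ this is $\beta\le(\sqrt2-1)^2$.

Theorem 1 also bears on the comparison of DE with GFA in [7]. When the dynamics converge to a nonzero limit, the local field is not Gaussian. It is, however, the increasing function (13) of a single Gaussian variable. A scalar Gaussian description of the limit is thus exact after a change of variables. Moreover, $f$ must be continuous. In the large-system limit, a fixed decision function with a jump, such as a quantizer, therefore cannot give convergent dynamics.

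## V. Conclusions

We have described the limits of convergent PIC with monotone, odd, bounded decisions. They are scalar Gaussian channels. For regular schedules, the inequality $\Theta\le1$ is necessary. Its strict form is sufficient for smooth, strictly increasing estimators once a finite preamble is allowed.

Several questions remain. We have not decided the case $\Theta_{\rm BP}=1$. For irregular schedules we have only the bound (14), and without a preamble we have only a sufficient condition for attainability. We do not bound the error rates along nonconvergent trajectories. Finally, the constructed schedules are computed from the effective process, and we make no claim about their long-time behaviour at fixed $K$.

## Appendix A: The large-system limit

We use the rectangular state evolution theorem of [10], in the following special case. Let $X_t,P_t$ be Lipschitz functions applied coordinatewise, with $X_{-1}=1$. Consider

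$$
\begin{aligned}
e(t)&=X_t\big((v(s))_{s<t}\big), & g(t)&=Se(t)-\beta\sum_{s<t}E[\partial_sX_t]\,\mathsf p(s),\\
\mathsf p(t)&=P_t\big((g(s))_{s\le t},n\big), & v(t)&=S^{\mathsf T}\mathsf p(t)-\sum_{s\le t}E[\partial_sP_t]\,e(s).
\end{aligned}
$$

In the expectations, $v$ and $g$ are centred normal with covariances $E[P_sP_t]$ and $\beta E[X_sX_t]$, respectively. The noise variable is standard normal and independent of $g$. If these covariance matrices are nonsingular, then for fixed $t$ the empirical law of the rows of $(v(s))_{s\le t}$ converges almost surely to its normal law. The theorem applies to our binary matrix $S$, whose norm is almost surely bounded.

Suppose first that the $f_t$ are Lipschitz. Take $X_t=1-x_t$, regarded as a function of $(\xi p_s)_{s<t}$, and

$$
P_t=\sum_{s\le t}A(t,s)(\sigma n+g_s).
$$

Then $E[P_sP_t]=\langle p_s,p_t\rangle$ and $E[\partial_sX_t]=-G(t,s)$. Nonsingularity follows from the proof of Lemma 1. Since $(1+\beta G)A=1$, the iteration gives

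$$
\sigma n+Se(t)=\mathsf p(t),\qquad S^{\mathsf T}\mathsf p(t)=v(t)+\sum_{s\le t}A(t,s)e(s).
$$

Comparing with (5) and (6), we find inductively that $1-e(t)=\hat b(t)$. In the preamble, $p_t=r_t-m_tr_{t-1}$, so the corrected field $Y(t)$ corresponds to $Y_t$. This proves the required convergence.

For general $f_t$ with $t\ge t_0$, convolve with a Gaussian of width $\delta$. We argue by induction on $t$. The smoothed effective process converges in $\mathcal H$ as $\delta\to0$. The two detectors also differ by a vanishing mean square, as $K\to\infty$ and then $\delta\to0$.

In the induction step, the bound on $\|W\|$ transfers closeness from decisions to local fields. The variable $u_t$ has a density, and $f_t$ is bounded with only countably many discontinuities. This transfers closeness to the next decisions.

## Appendix B: Proof of Lemma 5

By (5), $u(x)=u(0)-Jx$, where

$$
J=\sqrt\beta(\xi\Pi^*+\Pi\xi^*)+\beta\xi\xi^* .
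$$

Put $e=r(x_*)/\tau$, $Z=\xi e$, $Y=1+\tau Z$ and $u_*=u(x_*)$. The variable $D=f'(u_*)$ is a positive even function of $Y$, and $1/D=m+(1-m)/\eta'$.

Define $J_0$ as $J$, with $\xi$ replaced by $\xi_0=\xi(1-ee^*)$. The difference has rank at most two:

$$
\langle\phi,(J-J_0)\phi\rangle=2\sqrt\beta\langle\phi,Z\rangle\langle\phi,\Pi e\rangle+\beta\langle\phi,Z\rangle^2 . \tag{19}
$$

**1. A bound for $J_0$.** We claim that there is $\theta<1$ with

$$
\|\bar D^{1/2}J_0\bar D^{1/2}\|\le\theta \tag{20}
$$

whenever $\bar D\ge0$ is sufficiently close to $D$ in probability and $\|\bar D\|_\infty$ is at most slightly larger than $\sup f'$.

By (17) and $\Theta<1$, we can choose $\gamma>0$ with

$$
\gamma\sup f'<1,\qquad \beta(1+1/\gamma)E[D/(1-\gamma D)]<1 .
$$

Both inequalities persist with $f'/\theta$ and $D/\theta$ for some $\theta<1$. Put $F=\bar D/\theta$ and $\phi=F^{1/2}\psi$. Then

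$$
|\langle\phi,J_0\phi\rangle|\le\gamma E[F\psi^2]+\beta(1+1/\gamma)\|\xi_0^*\phi\|^2,
$$

and the Cauchy–Schwarz inequality gives

$$
\|\xi_0^*\phi\|^2\le E[(1-\gamma F)\psi^2]\sup_{q\perp e,\ \|q\|=1}E\frac{(\xi q)^2F}{1-\gamma F}.
$$

When $\bar D=D$, the variables $\xi q$ and $F$ are independent. The supremum is continuous under the stated perturbations, because $E(\xi q)^4=3$. Hence $|\langle\phi,J_0\phi\rangle|\le\|\psi\|^2$, which proves (20).

**2. An auxiliary inequality.** We show that

$$
\beta E[\eta'\eta_\tau']<1 . \tag{21}
$$

This is immediate if $m\nu<1$, since $\eta_\tau'\le\nu$. Otherwise $\nu\ge1/m>2$, so $\tau_{\rm BP}^2<1/2$. It follows that $\beta\operatorname{mmse}(2^{-1/2})<1/2$, and (2) gives $\beta<2.36$.

Also $\beta E\eta'^2\le1-2m\le1-2/\nu$. By the Cauchy–Schwarz inequality and (2), the square of the left side of (21) is at most

$$
\beta\sqrt{\pi/8}\,(\nu-2)\sqrt\nu\,e^{-\nu/2}\le0.36\,\beta<1 .
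$$

The maximum over $\nu$ is attained at $(5+\sqrt{17})/2$.

**3. The remaining modes can be controlled.** By (19) and (20), the spectrum of $DJ$ outside the disc of radius $\theta$ consists of at most two real eigenvalues. Let $\mathcal C$ be the space of variables $g(u_*)$, with $g$ odd, $C^1$ and compactly supported. Suppose that

$$
JD\psi=\omega\psi,\qquad|\omega|\ge1,\qquad\psi\perp\mathcal C .
$$

We show that $\psi=0$.

The vector $\phi=D\psi$ is orthogonal to every square-integrable odd function of $Y$. It satisfies $\langle\phi,J\phi\rangle=\omega E[\phi^2/D]$. Put $B=\sqrt\beta E\phi/\tau$. Since $Y$ and $\eta(Y)$ are odd functions of $Y$,

$$
\sqrt\beta\langle\phi,Z\rangle=-B,\qquad\langle\phi,\Pi e\rangle=B .
$$

So (19) equals $-B^2$. If $\omega\ge1$, then (20) gives $\phi=0$.

Let $\omega\le-1$. Put $\bar\phi=E[\phi\mid Y]$ and $\phi^\perp=\phi-\bar\phi$. We have $\|\xi_0^*\phi\|^2\le E\eta'\cdot E[(\phi^\perp)^2/\eta']$. Since $\xi_0^*\phi\perp e$,

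$$
-\langle\phi,J_0\phi\rangle\le m(\|\phi\|^2-B^2)+\beta(1/m-1)\|\xi_0^*\phi\|^2 .
$$

Combining these estimates gives

$$
-\langle\phi,J\phi\rangle\le E[\phi^2/D]-(1-m)\big(E[\bar\phi^2/\eta']-B^2\big).
$$

Now $E\phi=E[\bar\phi(1-\eta_\tau)]$. Because $\eta'$ is even, $\nu E[\eta'(1-\eta_\tau)^2]=E[\eta'\eta_\tau']$. Therefore

$$
B^2\le\beta E[\eta'\eta_\tau']\,E[\bar\phi^2/\eta'] .
$$

By (21), $\omega\le-1$ is possible only if $\bar\phi=0$. Then $B=0$, and (20) again gives $\phi=0$.

We now apply the Hautus criterion [17]: a finite-dimensional linear system can be stabilized by feedback if no unstable left eigenvector annihilates all controls. Apply it on the spectral subspace of $DJ$ for $|\omega|\ge1$. We obtain finitely many controls $g_i$ and bounded linear functionals $c_i$ such that

$$
\mathsf L\phi=-DJ\phi+\sum_ic_i(\phi)g_i(u_*)
$$

has spectral radius less than one. Here the $c_i$ vanish on the complementary spectral subspace, so $\mathsf L$ is block triangular.

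**4. The nonlinear iteration.** Let $f^\sharp$ and $x_*^\sharp$ belong to a nearby strict pair. Use the decision functions

$$
f_t=f^\sharp+\sum_ic_i(x_t-x_*^\sharp)\,g_i .
$$

Their coefficients are deterministic numbers. The functions are odd and bounded, and they are increasing when the error $\phi_t=x_t-x_*^\sharp$ is small. The error satisfies

$$
\phi_{t+1}=(-\bar D_tJ_0+\mathsf F_t)\phi_t .
$$

Here $\bar D_t$ is the secant slope of $f^\sharp$ between $u(x_*^\sharp)$ and $u_t$, and

$$
\mathsf F_t\phi=-\bar D_t(J-J_0)\phi+\sum_ic_i(\phi)g_i(u_t).
$$

Fix a block of $n$ stages. Let the initial error and the distance between the two pairs tend to zero. Then each $\bar D_t$ in the block tends to $D$ in probability, with $\limsup\|\bar D_t\|_\infty\le\sup f'$. Each $\mathsf F_t$ tends in norm to a fixed operator of finite rank.

Expand the product of the $n$ operators. Every term containing some $\mathsf F_t$ converges in norm, because the operators $\bar D_tJ_0$ and their adjoints converge strongly. The one remaining term has norm at most $C\theta^{n-1}$, with $C$ independent of $n$. This follows from (20), applied to the pointwise maximum of the $\bar D_t$. The upper limit of the norm of the product is therefore at most

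$$
\|\mathsf L^n\|+2C\theta^{n-1}.
$$

Choose $n$ so that this is less than $1/2$. In a sufficiently small neighbourhood, the error then halves every $n$ stages. It tends to zero, so $f_t'\to(f^\sharp)'$ uniformly and the schedule is regular. ∎

## References

[1] M. K. Varanasi and B. Aazhang, IEEE Trans. Commun. **38**, 509 (1990).

[2] T. Tanaka, IEEE Trans. Inf. Theory **48**, 2888 (2002).

[3] Y. Kabashima, J. Phys. A **36**, 11111 (2003).

[4] M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, arXiv:2002.12903.

[5] A. Montanari and Y. Wu, *Statistically optimal first order algorithms: a proof via orthogonalization*, arXiv:2201.05101.

[6] T. Tanaka and M. Okada, IEEE Trans. Inf. Theory **51**, 700 (2005).

[7] K. Mimura and M. Okada, *Generating functional analysis of CDMA detection dynamics*, J. Phys. A **38**, 9917 (2005).

[8] K. Mimura and M. Okada, *Generating functional analysis for iterative CDMA multiuser detectors*, arXiv:1103.1439.

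[9] M. Celentano, C. Cheng and A. Montanari, *The high-dimensional asymptotics of first order methods with random data*, arXiv:2112.07572.

[10] T. Wang, X. Zhong and Z. Fan, *Universality of approximate message passing algorithms and tensor networks*, Ann. Appl. Probab. **34** (2024); arXiv:2206.13037.

[11] A. Grant and C. Schlegel, IEEE Trans. Commun. **49**, 1824 (2001).

[12] C. M. Marcus and R. M. Westervelt, Phys. Rev. A **40**, 501 (1989).

[13] M. Shiino and T. Fukai, J. Phys. A **25**, L375 (1992).

[14] M. Celentano and A. Montanari, Ann. Statist. **50**, 170 (2022).

[15] C. Jones and L. Pesenti, *Fourier analysis of iterative algorithms*, arXiv:2404.07881.

[16] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[17] M. L. J. Hautus, Indag. Math. **31**, 443 (1969).
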